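# The Most Hostile Design: Exact Worst-Case Size of Heteroskedasticity Robust *t*-Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

How large can the size of a heteroskedasticity robust *t*-test be when the design matrix, and not only the error variances, is chosen adversarially? We give exact answers in the Gaussian regression model. For the HC3 statistic and a critical value $C>1$ for its square, the supremum of the size over all non-degenerate designs is $\pi^{-1}\arccos(1-1/C)$. This is 23.5% at the nominal 5% level. The smallest 5% critical value for $|t|$ that is valid for all these designs is therefore 9.01, compared with the 12.71 delivered by Hansen's Cauchy bound.

Excluding high-leverage points helps remarkably little. As the maximal leverage tends to zero, the worst-case size of HC0–HC4, based on restricted or unrestricted residuals, converges to $\pi^{-1}\arctan(\sqrt C/(C-1))$ for every $C>3.84$. This is 19.2% at the nominal 5% level, and the corresponding critical value is 6.47 rather than 1.96.

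## 1 Introduction

Tests built on the standard errors of Eicker (1963) and White (1980) can overreject in finite samples. So can the variants HC1–HC4 (MacKinnon and White 1985, Cribari-Neto 2004) and the versions HC0R–HC4R, which use restricted residuals (Davidson and MacKinnon 1985). Pötscher and Preinerstorfer (2021), henceforth PP, give conditions under which a larger critical value controls size over all forms of heteroskedasticity; see also Pötscher and Preinerstorfer (2024). That critical value depends on the design and has to be found numerically.

To show that conventional critical values fail, PP search for "hostile" design matrices (their Section 11.1). For HC0–HC2 they find designs with size one. For HC3, HC4 and HC0R–HC4R, the search returns sizes between 0.10 and 0.19 at the nominal 5% level. These numbers are only lower bounds. They suggest two questions: *which design is the most hostile one, and how much of the damage is due to leverage?*

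The best upper bound we know is that of Hansen (2026). He shows that under normality the tails of the jackknife (HC3) *t*-ratio are bounded by those of the Cauchy distribution, uniformly over designs and variances. At the nominal 5% level, size is thus at most 0.300.

On the second question, the literature suggests that leverage is the culprit. The downward bias of the variance estimator is bounded in terms of the maximal leverage (Chesher and Jewitt 1987; see also Chesher 1989). In the location and two-sample models, Student critical values remain valid at conventional levels under arbitrary heteroskedasticity (Bakirov and Székely 2005; Ibragimov and Müller 2016, for a range of group sizes). Kranz (2024) studies the roles of leverage and partial leverage by simulation. Chen, Kiesel and Woody (2026) obtain coverage floors when a few units dominate, in the different framework of randomization inference.

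We answer both questions for tests of a single restriction. Theorem 4.1 gives the exact worst-case size of HC3 and HC3R, and replaces the Cauchy bound by the optimal one. It also gives the exact worst case of HC0 and HC2 under any leverage cap of at least $1/2$. Theorem 4.2 gives the exact limit of the worst case as the maximal leverage vanishes. This limit is the same for all ten statistics, and it is nearly four times the nominal 5%. Consequently, no weighting scheme whose weights tend to one with vanishing leverage can improve on the worst case of HC3 by more than 4.3 percentage points.

Section 2 sets out the framework, and Section 3 describes the mechanism behind the extremal designs. Section 4 contains the results, Section 5 some generalizations, and Section 6 numerical values. Section 7 concludes. Appendix A proves two sharp inequalities for Gaussian quadratic forms, from which Appendix B derives the theorems.

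## 2 Framework

Let $Y=X\beta+U$, where $X$ is a nonstochastic $n\times k$ matrix of rank $k<n$, and $U\sim N(0,\operatorname{diag}(\sigma_1^2,\ldots,\sigma_n^2))$ with unrestricted $\sigma_i>0$. We test $R\beta=r$, where $R\ne0$ is $1\times k$. We call $(X,R)$ a *design* and put $v=X(X'X)^{-1}R'$.

To treat both kinds of residuals at once, let $H$ be the orthogonal projection onto

- $\operatorname{span}(X)$, if unrestricted residuals are used;
- $\{X\beta:R\beta=0\}$, if restricted residuals are used.

Write $h_i=H_{ii}$ for the leverages and $\bar h=\max_ih_i$. Given weights $d_i>0$, the squared robust *t*-statistic ($T_{Het}$ or $\tilde T_{Het}$ in PP) equals, under the null hypothesis,

$$
T=\frac{(v'U)^2}{\sum_{i}d_iv_i^2\,\big((I-H)U\big)_i^2},\tag{1}
$$

with $T=0$ if the denominator vanishes.

The weights $d_i=(1-h_i)^{-\delta}$ with $\delta=0,1,2$ give HC0, HC2 and HC3, or their restricted versions. We call a weighting rule *regular* if $\max_i|d_i-1|\to0$ as $\bar h\to0$, uniformly over designs. All of HC0–HC4 and HC0R–HC4R are regular, because they satisfy $1\le d_i\le(1-\bar h)^{-4}$.

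The *size* at the critical value $C$ is the supremum of the null probability of $\{T\ge C\}$ over all $\sigma_1,\ldots,\sigma_n$. We write $C_\Diamond(\alpha)$ for the infimum of those $C$ at which size is at most $\alpha$.

**Assumption 1.** $h_i<1$ for every $i$ with $v_i\ne0$.

This excludes only degenerate cases. With restricted residuals it always holds, since then $Hv=0$. With unrestricted residuals, its failure implies that either $T\equiv0$ or size equals one for every $C$ (PP, Lemma 3.1 and Proposition 5.7). Under Assumption 1 we define

$$
\kappa=\min\{d_i(1-h_i)^2:v_i\ne0\}.
$$

For HC3 and HC3R we have $\kappa=1$. Finally, for $C>1$ define the continuous, strictly decreasing functions

$$
\psi(C)=\frac1\pi\arccos\Big(1-\frac1C\Big),\qquad
\psi_0(C)=\frac1\pi\arctan\frac{\sqrt C}{C-1}.
$$

## 3 Some intuition on what makes a design hostile

Suppose that only two errors matter, and let $w_i=v_iU_i$ be their contributions to the estimation error. Each of the two residuals contains a multiple of the other error. If all remaining terms are negligible, the statistic takes the form

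$$
T_{b,b'}=\frac{(w_1+w_2)^2}{(w_1-b'w_2)^2+(w_2-bw_1)^2}.
$$

Put $A=C(1+b^2)-1$, $A'=C(1+b'^2)-1$ and $B=1+C(b+b')$. Then $T_{b,b'}>C$ means $2Bw_1w_2>Aw_1^2+A'w_2^2$. Choose $\operatorname{Var}w_1=1/A$ and $\operatorname{Var}w_2=1/A'$. In polar coordinates the event becomes $\sin2\theta>\sqrt{AA'}/B$, with $\theta$ uniform. When this ratio lies in $(0,1)$, the probability is $\pi^{-1}\arccos(\sqrt{AA'}/B)$. In particular,

$$
P(T_{b,b'}>C)=
\begin{cases}
\psi(C)&\text{if } b=b'=1-1/C,\\
\psi_0(C)&\text{if } b=C-1,\ b'=0.
\end{cases}\tag{2}
$$

Small leverage makes $H_{12}$ small, and hence makes the product $bb'$ small. But $b$ is approximately $H_{12}v_2/v_1$, which need not be small. An observation with a tiny weight $v_1$ and a huge variance can contaminate another observation's residual while contributing only moderately to the estimator.

Small leverage therefore does not remove contamination. It only forces contamination to run in one direction. Our main results say that no design, with any number of observations and regressors, is worse than the two configurations in (2).

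## 4 Worst-case size results

**Theorem 4.1.** *Let $T$ be based on restricted or unrestricted residuals.*

*(a) If Assumption 1 holds and $\kappa C>1$, the size at $C$ is at most $\psi(\kappa C)$.*

*(b) Let $d_i=(1-h_i)^{-\delta}$ with $0\le\delta\le2$. Let $1/2\le\eta<1$ and $(1-\eta)^{2-\delta}C>1$. Then the supremum of the size over all designs with $\bar h\le\eta$ equals $\psi\big((1-\eta)^{2-\delta}C\big)$.*

*(c) For HC3 and HC3R and every $C>1$, the supremum of the size over all designs satisfying Assumption 1 equals $\psi(C)$.*

Next, let $S_\eta(C)$ be the supremum of the size over all designs with $\bar h\le\eta$. Neither $n$ nor $k$ is otherwise restricted.

**Theorem 4.2.** *Let $T$ be based on restricted or unrestricted residuals and on a regular weighting rule.*

*(a) $S_\eta(C)\ge\psi_0(C)$ for every $C>1$ and every $0<\eta<1$.*

*(b) $\lim_{\eta\downarrow0}S_\eta(C)=\psi_0(C)$ for every $C>3.84$.*

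*(c) Consider testing the slope in a regression on an intercept and one regressor $x$, using restricted residuals. For $C>3.84$, the supremum of the size over all nonconstant $x\in\mathbb R^n$ converges to $\psi_0(C)$ as $n\to\infty$.*

The range $C>3.84$ contains the conventional critical value $3.8415$ and those for all smaller nominal levels. We have not proved Parts (b) and (c) for $1<C\le3.84$.

**Corollary 4.3.** *(a) For HC3 and HC3R and $0<\alpha<1/2$, the supremum of $C_\Diamond(\alpha)$ over all designs satisfying Assumption 1 equals $1/(1-\cos\pi\alpha)$.*

*(b) Let the weighting rule be regular and let $0<\alpha\le0.19$. As $\eta\downarrow0$, the supremum of $C_\Diamond(\alpha)$ over all designs with $\bar h\le\eta$ converges to the solution $C$ of*
$$
\sqrt C-1/\sqrt C=\cot\pi\alpha .
$$

**Remark 4.4.** *(Bias is not the cause)* The expectation of the denominator in (1) is at least $\kappa\operatorname{Var}(v'U)$, and $\kappa\to1$ as $\bar h\to0$. The overrejection in Theorem 4.2 thus occurs although downward bias has disappeared uniformly over all variances.

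**Remark 4.5.** *(A valid p-value without optimization)* By Theorem 4.1(a), the quantity $\psi(\kappa T)$, set to one when $\kappa T\le1$, is a valid p-value. For a particular design it may be much larger than PP's maximal p-value. For HC3, Part (c) shows that it cannot be reduced at any $T>1$ without using further information about the design.

### 4.1 Some examples

The following examples supply the lower bounds in both theorems. In each, $x$ is the regressor whose coefficient is tested. It is orthogonal to the other regressors, so we may replace $v$ by $x$ in (1).

We set $\sigma_i=0$ for $i>2$. This is legitimate because $\{T>C\}$ is an open set, so by the portmanteau theorem its probability under such a degenerate distribution is a lower bound for the size. Fatou's lemma then lets us pass to pointwise limits of $T$.

**Example 4.1.** *(Mutual contamination)* Let $h,b\in(0,1)$ satisfy $b(1-h)\le h$. Let $G$ be the symmetric $2\times2$ matrix with diagonal entries $h$ and off-diagonal entries $b(1-h)$. Its eigenvalues lie in $[0,1)$. With $n=2+3N$, define:

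- the $n\times2$ matrix of controls $Z$, by stacking $G^{1/2}$, then $N$ copies of $N^{-1/2}(I-G)^{1/2}$, then $N$ zero rows;
- the regressor $x$, by stacking $\iota=(1,1)'$, then $N$ copies of $-N^{-1/2}(I-G)^{-1/2}G^{1/2}\iota$, then $N$ ones.

Then $Z'Z=I$ and $Z'x=0$. Hence $H$ equals $ZZ'$ or $ZZ'+xx'/\|x\|^2$. In both cases, as $N\to\infty$, the upper left $2\times2$ block of $H$ tends to $G$ and all other leverages tend to zero uniformly.

Let $U=(w_1,w_2,0,\ldots,0)'$. For $i>2$ we have $x_i((I-H)U)_i=O(1/N)$ uniformly, so these terms contribute $O(1/N)$ to the denominator. With $d_i=(1-h_i)^{-\delta}$ we obtain

$$
T\to(1-h)^{\delta-2}\,T_{b,b}.
$$

**Example 4.2.** *(One-way contamination without leverage)* Let $b>0$ and $n=2N$. The only control is the dummy for the first $N$ observations. Let

$$
x_1=\frac1{bN},\qquad x_2=1,\qquad x_3=\cdots=x_N=-\frac{x_1+x_2}{N-2},\qquad x_{N+1}=\cdots=x_{2N}=1.
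$$

Then $\bar h=O(1/N)$ for both kinds of residuals. For $U=(bNw_1,w_2,0,\ldots,0)'$ we have $x'U=w_1+w_2$ and, uniformly in $i$,

$$
x_i\big((I-H)U\big)_i=O(1/N)+
\begin{cases}
w_1,&i=1,\\
w_2-bw_1,&i=2,\\
0,&i>2.
\end{cases}
$$

Thus $T\to T_{b,0}$ for every regular weighting rule.

With restricted residuals, the same calculation applies after deleting the last $N$ observations. What remains is a regression on an intercept and one regressor. [In that regression the contaminating observation lies almost exactly at the mean of the regressor, where no leverage diagnostic would flag it.]

## 5 Generalizations

### 5.1 Scale mixtures and stochastic regressors

The upper bounds are uniform in the variances and the design. By conditioning, as in Section 7 of PP, they remain true when $X$ and $(\sigma_1,\ldots,\sigma_n)$ are random and the model holds conditionally on them, provided the conditions on the design hold almost surely. This covers independent errors that are scale mixtures of normals.

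### 5.2 The cluster jackknife

Suppose the errors are Gaussian and independent across clusters, with arbitrary positive definite covariance matrices within clusters. Suppose $X$ retains full rank when any one cluster is deleted. Write $\hat\theta=R\hat\beta$, and let $\hat\theta_{-j}$ be the estimator computed without cluster $j$. Then, for $C>1$,

$$
P\Big((\hat\theta-R\beta)^2\ge C\sum_j(\hat\theta-\hat\theta_{-j})^2\Big)\le\psi(C).\tag{3}
$$

To prove this, standardize and rotate the errors within each cluster so that $\hat\theta-R\beta=a'z$, where $z$ is standard normal and $a$ vanishes outside the first coordinate of each cluster. We have $\hat\theta-\hat\theta_{-j}=\ell_j'z$, where $\ell_j$ agrees with $a$ on cluster $j$. Place $\ell_j'$ in the row belonging to the first coordinate of cluster $j$, and fill all other rows with zeros. The resulting square matrix has diagonal $a$, so Proposition A.1(a) below gives (3).

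Singleton clusters show that (3) is sharp. Hansen's (2026) bound also covers rank-deficient deletions, which (3) does not.

## 6 Numerical values

Table 1 evaluates the formulas. All entries are rounded.

| | Cauchy bound | HC3, HC3R: exact | Vanishing leverage: exact |
|---|---|---|---|
| Size at $C=3.8415$ (nominal 5%) | 0.300 | 0.235 | 0.192 |
| Size at $C=6.635$ (nominal 1%) | 0.236 | 0.177 | 0.136 |
| Critical value $\sqrt C$, $\alpha=0.10$ | 6.31 | 4.52 | 3.37 |
| Critical value $\sqrt C$, $\alpha=0.05$ | 12.71 | 9.01 | 6.47 |
| Critical value $\sqrt C$, $\alpha=0.01$ | 63.66 | 45.02 | 31.85 |

*Table 1: Worst-case sizes and design-free critical values.*

PP's search uses an intercept, one regressor and $n=25$. It yields sizes of 0.16, 0.17, 0.17, 0.14 and 0.10 for HC0R–HC4R. By Theorem 4.2(c), this overrejection is not a small-sample effect: as $n\to\infty$, an exhaustive search would approach 0.192 for each of the five statistics.

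## 7 Conclusion

Two observations that contaminate each other's residuals form the worst case for HC3. When leverage vanishes, the worst case at conventional levels is one observation that contaminates another. The resulting sizes, 23.5% and 19.2% at the nominal 5% level, are not far apart.

The extremal variance patterns are extreme, and many designs are far more benign than these worst cases. But if heteroskedasticity is unrestricted, small leverage does not certify a conventional critical value, and no regular reweighting of the residuals does so either. A valid 5% critical value below 6.47 must use more information about the design than an upper bound on its leverage. We leave open the corresponding exact results for tests of several restrictions.

## A Appendix: Two inequalities for Gaussian quadratic forms

**Proposition A.1.** *Let $L$ be a real $n\times n$ matrix whose diagonal is the vector $a\ne0$. Let $z\sim N(0,I_n)$ and put*
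$$
\mathsf p=P\big((a'z)^2\ge C\|Lz\|^2\big).
$$

*(a) $\mathsf p\le\psi(C)$ for every $C>1$.*

*(b) If $L$ is lower triangular, then $\mathsf p\le\psi_0(C)$ for every $C\ge3.84$.*

By (2), both bounds are attained with $n=2$. The hypothesis on $L$ implies $E\|Lz\|^2\ge E(a'z)^2$, which is a linear case of the inequality of Efron and Stein (1981). The proof uses the diagonal constraint row by row to obtain more than this comparison of means.

### A.1 Preliminaries

Let $Q=aa'-CL'L$. Since $\operatorname{tr}Q<0$, we have $Q\ne0$. If $Q$ has no positive eigenvalue, then $\mathsf p=0$. Otherwise it has exactly one, and we rescale $L$ so that this eigenvalue equals $1$.

Write the other eigenvalues as $-\mu_j$, where $\mu_1\ge\cdots\ge\mu_{n-1}\ge0$. Let $u$ and $g$ be orthonormal eigenvectors for $1$ and $-\mu_1$. Put

$$
\rho=\sum_{j\ge2}\mu_j,\qquad s_1=\mu_1+\rho,\qquad s_2=\sum_{i<j}\mu_i\mu_j.
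$$

We shall use

$$
s_2\ge\mu_1\rho,\qquad s_2=\tfrac12\Big(s_1^2-\sum_j\mu_j^2\Big)\ge\tfrac12s_1\rho.\tag{4}
$$

For $c\ge1$ let $m(c)=2c-1$, and let $m_0(c)\ge1$ solve

$$
m_0+1/m_0=4c-6+4/c.\tag{5}
$$

Equivalently, $\sqrt{m_0}-1/\sqrt{m_0}=2(\sqrt c-1/\sqrt c)$. The right side is at most $c-1/c$, so $m_0(c)\le c^2$. The double-angle formulas give

$$
\psi(C)=\frac2\pi\arctan m(C)^{-1/2},\qquad
\psi_0(C)=\frac2\pi\arctan m_0(C)^{-1/2}.\tag{6}
$$

The first lemma reduces the problem to $s_1$ and $s_2$. It rests on Craig's (1991) formula: for standard normal $\zeta$ and $t\ge0$,
$$
P(\zeta^2\ge t)=\frac2\pi\int_0^{\pi/2}e^{-t/(2\sin^2\phi)}\,d\phi .
$$
Bakirov and Székely (2005) also combine an integral representation of this kind with convexity.

**Lemma A.2.** *Suppose $s_1+\lambda s_2\ge M>0$, where either $\lambda=1$, or $\lambda=1.62$ and $M\ge10$. Then $\mathsf p\le\frac2\pi\arctan M^{-1/2}$.*

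**Proof:** We have $\mathsf p=P(\zeta_0^2\ge\sum_j\mu_j\zeta_j^2)$ with independent standard normal $\zeta_j$. Craig's formula gives

$$
\frac\pi2\,\mathsf p=\int_0^{\pi/2}\prod_j\Big(1+\frac{\mu_j}{\sin^2\phi}\Big)^{-1/2}d\phi
\le\int_0^{\pi/2}\Big(1+\frac{s_1}{\sin^2\phi}+\frac{s_2}{\sin^4\phi}\Big)^{-1/2}d\phi=:J(s_1,s_2).
$$

The function $J$ is convex and decreasing in both arguments. Hence $J(s_1,s_2)\le\max\{J(M,0),J(0,M/\lambda)\}$. Since $J(M,0)=\arctan M^{-1/2}$, it remains to show $J(0,M/\lambda)\le J(M,0)$.

For $\lambda=1$ this follows from $\sin^4\phi\le\sin^2\phi$. For $\lambda=1.62$, use $(1+t)^{-1/2}\le1-0.43t$ on $[0,0.162]$ and $\lambda<16/\pi^2$:

$$
\begin{aligned}
J(0,M/\lambda)&=\sqrt{\frac\lambda M}\int_0^{\pi/2}\frac{\sin^2\phi\,d\phi}{\sqrt{1+(\lambda/M)\sin^4\phi}}
\le\sqrt{\frac\lambda M}\Big(\frac\pi4-0.43\,\frac\lambda M\,\frac{5\pi}{32}\Big)\\
&\le M^{-1/2}\Big(1-\frac1{3M}\Big)\le\arctan M^{-1/2}.\qquad\blacksquare
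\end{aligned}
$$

### A.2 Constraints on the eigenvalues

Let $W$ be positive definite, with leading principal minors $\Delta_0=1,\Delta_1,\ldots,\Delta_n$. Define

$$
\begin{aligned}
p_i(W)&=\min\{\ell'W\ell:\ell_i=1\}=1/(W^{-1})_{ii},\\
p_i^0(W)&=\min\{\ell'W\ell:\ell_i=1,\ \ell_j=0\text{ for }j>i\}=\Delta_i/\Delta_{i-1}.
\end{aligned}
$$

Applying the first definition to the rows of $L$ gives

$$
\operatorname{tr}(LWL')\ge\sum_ip_i(W)a_i^2.\tag{7}
$$

If $L$ is lower triangular, (7) also holds with $p_i^0$ in place of $p_i$. We write $\preceq$ for the Loewner order.

**Lemma A.3.** *Let $c\ge1$, let $g$ be a unit vector, and let $W=I-(1-1/M)gg'$.*

*(a) If $M=m(c)$, then $W\preceq c\operatorname{diag}(p_i(W))$.*

*(b) If $M=m_0(c)$, then $W\preceq c\operatorname{diag}(p_i^0(W))$.*

**Proof:** The case $c=1$ is trivial, so let $c>1$. Write $p_i$ for $p_i(W)$ in Part (a) and for $p_i^0(W)$ in Part (b). Put $\theta_i=cp_i-1$ and $f=(1-1/M)^{1/2}g$. We must show $\operatorname{diag}(\theta_i)+ff'\succeq0$, which is clear if all $\theta_i\ge0$.

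Suppose $\theta_j<0$. We shall see in both parts that then $\theta_i>0$ for all $i\ne j$. Let $K=1+\sum_{i\ne j}f_i^2/\theta_i$. For every $\xi\in\mathbb R^n$, the Cauchy–Schwarz inequality gives

$$
f_j^2\xi_j^2=\Big(f'\xi-\sum_{i\ne j}f_i\xi_i\Big)^2\le K\Big((f'\xi)^2+\sum_{i\ne j}\theta_i\xi_i^2\Big).
$$

It therefore suffices to prove

$$
f_j^2\ge|\theta_j|K.\tag{8}
$$

(a) Let $e=c-1$, so that $M=1+2e$ and $W^{-1}=I+2e\,gg'$. Then

$$
\theta_i=\frac{e(1-2g_i^2)}{1+2eg_i^2},\qquad f_i^2=\frac{2eg_i^2}{M}.
$$

Thus $\theta_j<0$ means $\gamma:=1-g_j^2<1/2$. For $i\ne j$ we have $g_i^2\le\gamma$, so $\theta_i>0$. Put $D=2\gamma(1+2e\gamma)/(M(1-2\gamma))$. Since $\sum_{i\neq j}g_i^2=\gamma$, we get $K\le1+D$. On the other hand,

$$
\frac{f_j^2}{|\theta_j|}=\frac{2(1-\gamma)\big(1+2e(1-\gamma)\big)}{M(1-2\gamma)}=2+D.
$$

This proves (8).

(b) Let $\varepsilon=1/M$. Here $\Delta_i=1-\sum_{l\le i}f_l^2$, so $0<p_i\le1$ and $\prod_ip_i=\varepsilon$. Put $\tau=\prod_{i\ne j}p_i=\varepsilon/p_j$. From $p_j<1/c$ and $M\le c^2$ we obtain $\tau>c\varepsilon\ge1/c$. Hence $\theta_i\ge c\tau-1>0$ for $i\ne j$.

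Next, $\Delta_{j-1}\ge\tau$ implies

$$
f_j^2=\Delta_{j-1}(1-p_j)\ge\tau-\varepsilon,\qquad
\sum_{i\ne j}f_i^2=1-\varepsilon-f_j^2\le1-\tau.
$$

It follows that $K\le(c-1)\tau/(c\tau-1)$. Since $|\theta_j|=(\tau-c\varepsilon)/\tau$, inequality (8) holds provided

$$
(\tau-\varepsilon)(c\tau-1)-(c-1)(\tau-c\varepsilon)\ge0.
$$

The left side equals $c\tau^2-c(1+\varepsilon)\tau+\varepsilon(c^2-c+1)$. By (5), this is $c\big(\tau-(1+\varepsilon)/2\big)^2$. $\blacksquare$

**Lemma A.4.** *For every $c\in[1,C]$,*
$$
\mu_1\ge m(c)\,(C/c-\rho).
$$
*If $L$ is lower triangular, the same holds with $m_0(c)$ in place of $m(c)$. In particular, $c=1$ gives $s_1\ge C$.*

**Proof:** Take $W$ as in Lemma A.3, with $g$ the eigenvector fixed above. Since $u\perp g$, we have $W\succeq uu'$. Therefore
$$
a'Wa\ge(a'u)^2=1+C\|Lu\|^2\ge1.
$$
By (7) and Lemma A.3, $\operatorname{tr}(LWL')\ge a'Wa/c$. Consequently,

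$$
1-\frac{\mu_1}{M}-\rho=\operatorname{tr}(QW)\le\Big(1-\frac Cc\Big)a'Wa\le1-\frac Cc.\qquad\blacksquare
$$

Part (b) of the proposition needs one further constraint.

**Lemma A.5.** *If $C\ge3.84$, then $\mu_1\ge1.407\,C-1.6\,\rho$.*

**Proof:** Put $e=C-1$, $\omega=(\sqrt e-\sqrt{e-0.6})^2$ and $y=C/(1+C\omega)$. The quantity

$$
C\omega=0.36\big(\sqrt{1-1/C}+\sqrt{1-1.6/C}\big)^{-2}
$$

is decreasing in $C$ and is less than $0.137$ at $C=3.84$. Hence $1.6y\ge1.407C$, and in particular $y>1$.

Let $W=I+(y-1)uu'-\frac38gg'$. Then $p_i(W)=1/(1+\xi_i)$, where

$$
\xi_i=0.6g_i^2-(1-1/y)u_i^2\le0.6<e.
$$

We claim that

$$
(1-1/y)\,u_i^2\,\frac{\xi_i}{e-\xi_i}\le\omega g_i^2.\tag{9}
$$

This is trivial if $\xi_i\le0$. Otherwise write $\xi_i=tg_i^2$ with $0<t\le0.6$. The left side of (9) is then at most $g_i^2(0.6-t)t/(e-t)$. By the arithmetic–geometric mean inequality,

$$
\frac{(0.6-t)t}{e-t}=2e-0.6-(e-t)-\frac{e(e-0.6)}{e-t}\le\omega,
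$$

which proves (9).

Now $Cp_i(W)-1=(e-\xi_i)/(1+\xi_i)>0$, and (9) yields

$$
(y-1)\sum_i\frac{u_i^2}{Cp_i(W)-1}
=\frac{y-1}{e}\sum_iu_i^2\Big(1+\frac{C\xi_i}{e-\xi_i}\Big)
\le\frac{y-1+Cy\omega}{e}=1.
$$

By Cauchy–Schwarz, $W\preceq I+(y-1)uu'\preceq C\operatorname{diag}(p_i(W))$. Together with (7), this gives $0\ge\operatorname{tr}(QW)=y-\mu_1/1.6-\rho$. $\blacksquare$

### A.3 Proof of Proposition A.1

**(a)** Let $M=2C-1$. By (6) and Lemma A.2, it suffices to show $s_1+s_2\ge M$. We use Lemma A.4 and (4) in three cases.

*Case 1: $\rho\le1/(2C)$.* The choice $c=C$ gives $\mu_1\ge M(1-\rho)$. Since $M\rho\le1$,
$$
s_1+s_2\ge\rho+\mu_1(1+\rho)\ge M+\rho(1-M\rho)\ge M.
$$

*Case 2: $1/(2C)\le\rho\le C/2$.* The choice $c=\sqrt{C/(2\rho)}\in[1,C]$ gives $\mu_1\ge(\sqrt{2C}-\sqrt\rho)^2$. Hence
$$
2C\le(\sqrt{\mu_1}+\sqrt\rho)^2\le(1+\mu_1)(1+\rho)\le1+s_1+s_2.
$$

*Case 3: $\rho\ge C/2$.* Here $s_1+s_2\ge C+C^2/4\ge2C-1$.

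**(b)** Let $M=m_0(C)$ and $F=s_1+1.62s_2$. For $C\ge3.84$ we have

$$
10\le M\le4C-5.05.\tag{10}
$$

The first inequality is immediate from (5). The second is equivalent to $4/C-1/(4C-5.05)\le0.95$. The left side of this is decreasing for $C\ge3.84$ and is less than $0.945$ at $C=3.84$.

By (6) and Lemma A.2, it suffices to show $F\ge M$. From (4),

$$
F\ge\rho+(1+1.62\rho)\mu_1.\tag{11}
$$

*Case 1: $\rho\le0.38$.* Lemma A.4 with $c=C$ gives $\mu_1\ge M(1-\rho)$. Hence
$$
F\ge M+M\rho(0.62-1.62\rho)\ge M.
$$

*Case 2: $\rho\ge0.56C$.* From $s_1\ge C$ and (4) we get $F\ge C+0.4536C^2$. This is at least $4C-5.05$, because $4\cdot0.4536\cdot5.05>9$. Now apply (10).

*Case 3: $0.38\le\rho\le0.56C$.* We split this range into four intervals and use one linear lower bound for $\mu_1$ on each. From (5), $m_0(3.5)=9.0321\ldots$, $m_0(2.5)=5.4153\ldots$ and $m_0(2)=3.73205\ldots$.

| Range of $\rho$ | Lower bound for $\mu_1$ | Source |
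|---|---|---|
| $[0.38,\ 0.115C]$ | $2.58C-9.04\rho$ | Lemma A.4, $c=3.5$ |
| $[0.115C,\ 0.178C]$ | $2.166C-5.416\rho$ | Lemma A.4, $c=2.5$ |
| $[0.178C,\ 0.215C]$ | $1.866C-3.733\rho$ | Lemma A.4, $c=2$ |
| $[0.215C,\ 0.56C]$ | $1.407C-1.6\rho$ | Lemma A.5 |

Inserting any of these bounds into (11) gives a concave function of $\rho$. By (10), it is enough to check that this function is at least $4C-5.05$ at both endpoints of its interval.

At $\rho=0.38$ the value is at least $4.168C-5.17$, which exceeds $4C-5.05$.

Every other endpoint has the form $\rho=tC$. At such a point the adjacent linear bounds are at least $wC$, with $w$ as in the next table. The value to be checked is then at least

$$
(t+w)C+1.62\,tw\,C^2\ge\big(t+w+\sqrt{32.724\,tw}\big)C-5.05,
$$

by the arithmetic–geometric mean inequality and $32.724=4\cdot1.62\cdot5.05$.

| $t$ | 0.115 | 0.178 | 0.215 | 0.56 |
|---|---|---|---|---|
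| $w$ | 1.54 | 1.2 | 1.063 | 0.511 |
| $t+w+\sqrt{32.724\,tw}$, rounded down | 4.06 | 4.02 | 4.01 | 4.13 |

All entries in the last row exceed $4$, which completes the proof. $\blacksquare$

## B Appendix: Proofs for Section 4

Write $U_i=\sigma_iz_i$ and $a_i=v_i\sigma_i$. Under Assumption 1, define

$$
L_{ij}=\frac{v_i\,(I-H)_{ij}\,\sigma_j}{1-h_i}\quad\text{if }v_i\ne0,
$$

and let the $i$-th row of $L$ be zero if $v_i=0$. The diagonal of $L$ is $a\ne0$. The denominator of (1) equals $\sum_id_i(1-h_i)^2(Lz)_i^2$, which is at least $\kappa\|Lz\|^2$. Hence

$$
\{T\ge C\}\subseteq\{(a'z)^2\ge\kappa C\|Lz\|^2\}.\tag{12}
$$

**Proof of Theorem 4.1:** Part (a) follows from (12) and Proposition A.1(a).

In Part (b) we have $\kappa\ge(1-\eta)^{2-\delta}$, so the upper bound follows from Part (a). For the lower bound, take $h<\eta$ and put $C_h=(1-h)^{2-\delta}C>1$ and $b=1-1/C_h$. Since $\eta\ge1/2$ and $b\le1-1/C$, we have $b(1-h)\le h$ for all $h$ close to $\eta$.

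The designs of Example 4.1 then satisfy $\bar h\le\eta$ for large $N$. By (2), applied with $C_h$ in place of $C$, the limit inferior of their sizes is at least $P(T_{b,b}>C_h)=\psi(C_h)$. Now let $h\uparrow\eta$.

Part (c) follows from Parts (a) and (b) with $\delta=2$. $\blacksquare$

**Proof of Theorem 4.2:** Part (a) and the lower bound in Part (c) follow from (2) and Example 4.2 with $b=C-1$.

For the upper bounds, let $\bar h\le\eta\le1/4$ and fix the variances. Relabel the observations so that $|v_i|/\sigma_i$ is nondecreasing in $i$. For $i<j$ we then have $|v_i|\sigma_j\le|v_j|\sigma_i$, and therefore

$$
v_i^2\sigma_j^2\le|a_ia_j|\le\tfrac12(a_i^2+a_j^2).
$$

Write $L=L_0+L_1$, where $L_0$ is lower triangular with diagonal $a$, and $L_1$ is strictly upper triangular. Using $\sum_jH_{ij}^2=h_i\le\eta$, we obtain

$$
E\|L_1z\|^2\le\frac1{2(1-\eta)^2}\sum_{i<j}H_{ij}^2(a_i^2+a_j^2)
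\le\frac{\eta\|a\|^2}{2(1-\eta)^2}\le\eta\|a\|^2.
$$

Let $\varepsilon=\eta^{1/5}$. Boundedness of the normal density and Markov's inequality give

$$
P(\|L_1z\|>\varepsilon|a'z|)\le P(|a'z|<\varepsilon\|a\|)+P(\|L_1z\|>\varepsilon^2\|a\|)\le2\varepsilon.
$$

Outside this event, $T\ge C$ implies $\|L_0z\|\le\big((\kappa C)^{-1/2}+\varepsilon\big)|a'z|$ by (12). Put $C'=\big((\kappa C)^{-1/2}+\varepsilon\big)^{-2}$. Regularity of the weights implies $C'\to C$ as $\eta\downarrow0$, uniformly over the designs considered. If $C>3.84$, then for small $\eta$ Proposition A.1(b) applies to $L_0$ and gives

$$
P(T\ge C)\le\psi_0(C')+2\eta^{1/5}.
$$

The right side does not depend on the variances and converges to $\psi_0(C)$, uniformly over these designs. This proves Part (b). In Part (c) all restricted leverages equal $1/n$, so the same bound applies with $\eta=1/n$. $\blacksquare$

**Proof of Corollary 4.3:** (a) The stated value $C_\alpha$ solves $\psi(C_\alpha)=\alpha$. By Theorem 4.1(c), it controls size for every design satisfying Assumption 1, while each $C\in(1,C_\alpha)$ fails for some such design.

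(b) The stated value $C_\alpha$ solves $\psi_0(C_\alpha)=\alpha$. It exceeds $3.84$ because $\psi_0(3.84)>0.19$. By Theorem 4.2, $S_\eta(C)>\alpha$ for all $\eta$ if $1<C<C_\alpha$, whereas $S_\eta(C)<\alpha$ for all small $\eta$ if $C>C_\alpha$. $\blacksquare$
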